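\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Av}{\mathbf{A}}\newcommand{\Bv}{\mathbf{B}}
\newcommand{\Cv}{\mathbf{C}}\newcommand{\Dv}{\mathbf{D}}
\newcommand{\Ev}{\mathbf{E}}\newcommand{\Gv}{\mathbf{G}}
\newcommand{\Hv}{\mathbf{H}}\newcommand{\Iv}{\mathbf{I}}
\newcommand{\Jv}{\mathbf{J}}\newcommand{\Kv}{\mathbf{K}}
\newcommand{\Qv}{\mathbf{Q}}\newcommand{\Sv}{\mathbf{S}}
\newcommand{\Tv}{\mathbf{T}}\newcommand{\Uv}{\mathbf{U}}
\newcommand{\Yv}{\mathbf{Y}}\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\cv}{\mathbf{c}}\newcommand{\dv}{\mathbf{d}}
\newcommand{\gv}{\mathbf{g}}\newcommand{\pv}{\mathbf{p}}
\newcommand{\qv}{\mathbf{q}}\newcommand{\rv}{\mathbf{r}}
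\newcommand{\uv}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\yv}{\mathbf{y}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}
\title{On the Joint Convergence of Hermitian Dynamic Mode Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hermitian Dynamic Mode Decomposition (DMD) approximates a self-adjoint operator from $N$ observables sampled at $M$ points. Boull\'e and Colbrook proved that its spectral measures converge if first $M\to\infty$ and then $N\to\infty$. We study what happens when $N$ and $M$ grow together. For independent samples, we prove a finite-data error bound, valid for unbounded operators, that turns the iterated limit into a joint limit under an explicit condition on $M$. For elliptic problems with eigenvalues of order $j^\alpha$, the condition is $M\gg N^{1+\alpha}$, and it is sharp. At the critical scale, the method converges to a different operator, obtained by subtracting an explicit potential. We then remove the threshold by symmetrizing differently. If the lower triangle of the matrix is reflected in a Gram--Schmidt basis, the spectral measures converge with no relation between $N$ and $M$. The dictionary only has to span a core, which is exactly the condition for the data to determine the operator.
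\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $\Lo$ be a self-adjoint operator on $L^2(\Omega,\omega)$ that describes the evolution of a system with state space $\Omega$. Suppose that $\Lo$ is unknown, but that its action on $N$ observables has been recorded at $M$ states:
\begin{equation}\label{eq:data}
\psi_j(x^{(m)}),\quad [\Lo\psi_j](x^{(m)}),\qquad 1\le j\le N,\quad 1\le m\le M.
\end{equation}
If $\Lo$ is the \textit{Koopman operator} $\K g=g\circ F$ of a system $x_{n+1}=F(x_n)$, these numbers come from snapshot pairs $(x^{(m)},F(x^{(m)}))$. Self-adjointness is a severe restriction on $F$ \cite{CMPSW}, so the richer examples are unbounded. They include Schr\"odinger operators, generators of reversible diffusions, and $i$ times the generators of measure-preserving flows. The task is to recover the spectral measures of $\Lo$ from \eqref{eq:data}.

\textit{Extended Dynamic Mode Decomposition} (EDMD) fits a matrix to such data by least squares \cite{WKR,Klus,KM}. The fitted matrix is usually not self-adjoint, and \textit{Hermitian DMD} \cite{Baddoo,Drmac} adds self-adjointness as a constraint. Boull\'e and Colbrook \cite{BC} showed that, in the inner product defined by the data, this amounts to averaging the EDMD matrix with its adjoint. Their main result \cite[Thm.~4.6]{BC} is that, under a consistency condition on the dictionary, the computed spectral measures of an observable $g$ satisfy
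\begin{equation}\label{eq:iterated}
\lim_{N\to\infty}\lim_{M\to\infty}\int_\R f\dd\mu_{g,N,M}=\int_\R f\dd\mu_g
\end{equation}
for every bounded continuous $f$. Since the inner limit removes all sampling error, \eqref{eq:iterated} does not say how much data a given dictionary needs, or whether enlarging the dictionary can do harm.

This paper replaces \eqref{eq:iterated} by a joint limit, in three steps.
\begin{enumerate}
\item For independent samples, Theorem~\ref{thm:main} bounds the error at finite $N$ and $M$. It gives joint convergence under an explicit sampling condition whenever \eqref{eq:iterated} holds. For a Koopman operator and a uniformly bounded orthonormal dictionary, $M\gtrsim N\log N$ suffices. Proposition~\ref{prop:log} shows that the logarithmic condition in the theorem is optimal up to a constant.
\item For elliptic problems, Theorem~\ref{thm:sharp} shows that the resulting threshold is exact and identifies the limit at the threshold. For a second-order operator on the $d$-dimensional torus, the threshold is $M\asymp N^{1+2/d}$. At that scale, Hermitian DMD computes the spectral measures of $\Lo-U$ for a nonzero potential $U\ge0$.
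\item Theorem~\ref{thm:tri} shows that a triangular symmetrization, which has the same large-data limit, converges however $N$ and $M$ tend to infinity. It allows $N>M$, unbounded dictionary functions, and deterministic or ergodic sampling.
\end{enumerate}

Finite-data estimates for EDMD and its generator version appear in \cite{ZZ,Nuske,LLLK,Fassler}. They concern the unconstrained matrix or its action on observables. Our spectral measures converge even in regimes where the mean-square error of the matrices diverges (Section~\ref{sec:torus}). Errors in eigenvalues and eigenspaces for reversible Markov processes are analyzed in \cite{Webber}, and Wasserstein bounds for spectral measures of measure-preserving systems are proved in \cite{mpEDMD,SHJK}. These works treat bounded operators. We know of no earlier sharp sampling condition for Hermitian DMD, and of no earlier unrestricted joint limit for its spectral measures.

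Two earlier observations are close to ours. In quantum Monte Carlo, it is known that symmetrizing a sampled Hamiltonian destroys its zero-variance property \cite{NM,TU}. Theorem~\ref{thm:sharp} quantifies the resulting error as the basis grows. Drma\v{c} \cite{Drmac} proposed completing a Hermitian matrix from the lower triangle of a computed Rayleigh quotient, in a singular vector basis, to limit the effect of numerical errors. We use the same operation in a nested basis, where it yields a convergence theorem.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:hdmd} describes the two symmetrizations. The convergence theorems are proved in Section~\ref{sec:conv}, and Section~\ref{sec:examples} works out two examples.

\section{Preliminaries}\label{sec:prelim}

We first set up the discretization and then recall how weak convergence of spectral measures is detected.

\subsection{Dictionaries and quadrature}

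Let $\omega$ be $\sigma$-finite and $\Hs=L^2(\Omega,\omega)$, with inner product linear in the first argument. A \textit{dictionary} is a linearly independent sequence $\psi_1,\psi_2,\ldots$ in the domain of $\Lo$ whose span $V_\infty$ is dense in $\Hs$. We fix pointwise representatives of $\psi_j$, of $\Lo\psi_j$, and of the observable $g\in\Hs$, whose values at the points $x^{(m)}$ are also given.

Let $\mathcal P_N$ be the orthogonal projection onto $V_N=\mathrm{span}\{\psi_1,\ldots,\psi_N\}$. The \textit{finite section} $\Lo_N=\mathcal P_N\Lo|_{V_N}$ has eigenvalues $\lambda_1\le\cdots\le\lambda_N$ and orthonormal eigenfunctions $\phi_1,\ldots,\phi_N$, all depending on $N$. We write $\Dv=\mathrm{diag}(\lambda_j)$, and $\gv$ for the coordinates of $\mathcal P_Ng$ in this basis. The Euclidean norm of a vector is $|\cdot|$.

Weights $w_m>0$, which like the nodes may depend on $M$, define
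\[
\langle f,h\rangle_M=\sum_{m=1}^Mw_mf(x^{(m)})\overline{h(x^{(m)})},\qquad \|f\|_M^2=\langle f,f\rangle_M.
\]
By \textit{random quadrature}, we mean independent nodes with law $\rho\dd\omega$ and weights $w_m=1/(M\rho(x^{(m)}))$, where $\rho>0$ is a probability density. The symbols $O_P$ and $o_P$ denote orders of magnitude in probability.

\subsection{Spectral measures}

Let $\mu_g$ be the spectral measure of $\Lo$ with respect to $g$, and $\mu_{g,N}$ that of $\Lo_N$ with respect to $\mathcal P_Ng$. For $z\in\C\setminus\R$, their Stieltjes transforms are
\[
s(z)=\int_\R\frac{\mathrm{d}\mu_g(\lambda)}{\lambda-z}=\langle(\Lo-z)^{-1}g,g\rangle,\qquad s_N(z)=\gv^*(\Dv-z)^{-1}\gv.
\]
Random measures $\nu_n$ converge to $\nu$ \textit{weakly in probability} if $\int f\dd\nu_n\to\int f\dd\nu$ in probability for every bounded continuous $f$. The following standard fact also covers deterministic measures.

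\begin{lemma}\label{lem:weak}
Let $\nu$ be a finite measure on $\R$, and let $\nu_n$ be random measures with $\nu_n(\R)\le\nu(\R)+o_P(1)$. If the Stieltjes transform of $\nu_n$ converges in probability to that of $\nu$ at each $z\in\C\setminus\R$, then $\nu_n\to\nu$ weakly in probability.
\end{lemma}

\begin{proof}
The functions $(\lambda-z)^{-1}$ span a dense subspace of $C_0(\R)$, so the integrals of every $f\in C_0(\R)$ converge. Given $\epsilon>0$, choose $\chi\in C_0(\R)$ with $0\le\chi\le1$ and $\int(1-\chi)\dd\nu<\epsilon$. Then $\int(1-\chi)\dd\nu_n\le\epsilon+o_P(1)$. For bounded continuous $f$, write $f=f\chi+f(1-\chi)$ and let $\epsilon\to0$.
\end{proof}

\section{Hermitian Dynamic Mode Decomposition}\label{sec:hdmd}

From the data, form
\[
\Gv_{jk}=\langle\psi_k,\psi_j\rangle_M,\qquad \Av_{jk}=\langle\Lo\psi_k,\psi_j\rangle_M,\qquad \cv_j=\langle g,\psi_j\rangle_M,
\]
and set $\Hv=(\Av+\Av^*)/2$. The Hermitian DMD matrix of \cite{BC} is $\Kv=\Gv^{-1}\Hv$. It is self-adjoint for the inner product defined by $\Gv$, and $\mu_{g,N,M}$ denotes its spectral measure with respect to the least-squares coefficient vector $\Gv^{-1}\cv$. This measure has mass $\cv^*\Gv^{-1}\cv\le\|g\|_M^2$ and Stieltjes transform
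\[
s_{N,M}(z)=\cv^*(\Hv-z\Gv)^{-1}\cv.
\]
In our results on $\mu_{g,N,M}$, the matrix $\Gv$ is invertible with probability tending to one, so the convention for singular $\Gv$ is immaterial. If the entries of $\Gv$, $\Av$ and $\cv$ converge to the exact inner products, then $\mu_{g,N,M}\to\mu_{g,N}$ as $M\to\infty$. Thus \eqref{eq:iterated} says precisely that $\mu_{g,N}\to\mu_g$ weakly.

There is a second way to enforce self-adjointness. Apply the Gram--Schmidt process for $\langle\cdot,\cdot\rangle_M$ to $\psi_1,\ldots,\psi_N$, in this order, discarding any function whose remainder has seminorm zero. This is a QR factorization of the weighted data matrix. Call the resulting functions $e_1,e_2,\ldots\in V_N$, and put
\[
\Bv_{jk}=\langle\Lo e_k,e_j\rangle_M,\qquad \dv_j=\langle g,e_j\rangle_M.
\]
In this basis, EDMD is $\Bv$ and Hermitian DMD is $(\Bv+\Bv^*)/2$. We define \textit{triangular Hermitian DMD} by
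\begin{equation}\label{eq:tri}
\Tv_{jk}=\begin{cases}\Bv_{jk},&j>k,\\ \re\Bv_{jj},&j=k,\\ \overline{\Bv_{kj}},&j<k.\end{cases}
\end{equation}
Let $\nu_{g,N,M}$ be the spectral measure of the Hermitian matrix $\Tv$ with respect to $\dv$. It has mass $|\dv|^2\le\|g\|_M^2$ and Stieltjes transform $t_{N,M}(z)=\dv^*(\Tv-z)^{-1}\dv$. For fixed $N$ and convergent quadrature, $\Bv-\Bv^*\to0$ as $M\to\infty$. The two methods therefore have the same iterated limit.

\section{Joint convergence results}\label{sec:conv}

Sections~\ref{sec:random}--\ref{sec:threshold} use random quadrature. Since $\mu_{g,N,M}$ does not depend on the basis of $V_N$, in these sections we form $\Gv$, $\Av$, $\Hv$ and $\cv$ in the basis $\phi_1,\ldots,\phi_N$.

\subsection{Random quadrature errors}\label{sec:random}

The estimates involve three constants, which, like $\rho$, may depend on $N$.

\begin{assumption}\label{ass:general}
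There are $a\ge0$ and $b,\vartheta>0$ such that, with $\|v\|_{a,b}^2=a^2\|\Lo_Nv\|^2+b^2\|v\|^2$, every $v\in V_N$ satisfies $\|\Lo v\|\le\|v\|_{a,b}$ and, almost everywhere,
\[
|v|^2\le\vartheta\rho\,\|v\|^2,\qquad |\Lo v|^2\le\vartheta\rho\,\|v\|_{a,b}^2.
\]
\end{assumption}

The first inequality always holds with $a=0$ and $b\ge\|\Lo|_{V_N}\|$. For elliptic problems, it holds with $a$ and $b$ independent of $N$. The constant $\vartheta$ is a bound on Christoffel functions, as in weighted least squares \cite{CM}. For any $a,b$ satisfying the first inequality, some density achieves $\vartheta=2N+1$. Indeed, take $\rho$ proportional to $\rho_0+\sum_j(|\phi_j|^2+|\Lo\phi_j|^2/\|\phi_j\|_{a,b}^2)$, where $\rho_0$ is any positive density.

Call a linear map $\mathcal X:V_N\to\Hs$ \textit{admissible} if $\|\mathcal Xv\|\le\|v\|$ and $|\mathcal Xv|^2\le\vartheta\rho\|v\|^2$ almost everywhere, for all $v\in V_N$. Its \textit{error matrix} is
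\[
\Err(\mathcal X)_{jk}=\langle\mathcal X\phi_k,\phi_j\rangle_M-\langle\mathcal X\phi_k,\phi_j\rangle.
\]
For example, $\Ev=\Gv-\Iv$ is the error matrix of the inclusion $V_N\subset\Hs$.

\begin{lemma}\label{lem:moments}
Suppose that Assumption~\ref{ass:general} holds and that $\delta=\sqrt{\vartheta/M}\le1$. Let each of $\Yv,\Yv'$ be the error matrix of an admissible map, or the adjoint of one, formed from the same nodes. For every deterministic matrix $\Cv$ and vector $\uv$,
\begin{equation}\label{eq:moments}
(\Ex|\Yv\uv|^2)^{1/2}\le\delta|\uv|,\qquad (\Ex|\Yv\Cv\Yv'\uv|^2)^{1/2}\le5\delta^2\|\Cv\|\,|\uv|.
\end{equation}
Moreover, $\mathbb P(\|\Yv\|\ge t)\le2N\exp(-t^2/(4\delta^2))$ for $0<t\le1$.
\end{lemma}

\begin{proof}
At a random node $x$, put $\pv_j=\overline{\phi_j(x)}/\sqrt{\rho(x)}$ and $\qv_j=\overline{\mathcal X\phi_j(x)}/\sqrt{\rho(x)}$. Then $|\pv|^2,|\qv|^2\le\vartheta$, $\Ex\pv\pv^*=\Iv$ and $\Ex\qv\qv^*\preceq\Iv$. The matrix $\Err(\mathcal X)$ is the average of $M$ independent copies of $\xi=\pv\qv^*-\Ex\pv\qv^*$. Since centering decreases second moments,
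\[
\|\xi\|\le2\vartheta,\qquad \Ex\xi^*\xi\preceq\Ex[|\pv|^2\qv\qv^*]\preceq\vartheta\Iv,\qquad \Ex\xi\xi^*\preceq\vartheta\Iv.
\]
These bounds are symmetric in $\xi$ and $\xi^*$, and they give the first estimate.

Write $\Yv=M^{-1}\sum_m\xi_m$ and $\Yv'=M^{-1}\sum_m\xi'_m$. Then
\begin{equation}\label{eq:split}
\begin{aligned}
\Yv\Cv\Yv'\uv={}&\frac1M\Ex[\xi_1\Cv\xi_1']\uv+\frac1{M^2}\sum_m\big(\xi_m\Cv\xi_m'-\Ex[\xi_1\Cv\xi_1']\big)\uv\\
&+\frac1{M^2}\sum_{m\ne n}\xi_m\Cv\xi_n'\uv.
\end{aligned}
\end{equation}
Take $\|\Cv\|=|\uv|=1$. The first term has norm at most $\delta^2$ by the Cauchy--Schwarz inequality. The second has mean square at most $4\vartheta^3/M^3=4\delta^6$. In the third, summands with different unordered pairs $\{m,n\}$ are uncorrelated. Its mean square is therefore at most $2M^{-2}\Ex|\xi_1\Cv\xi_2'\uv|^2\le2\delta^4$. As $1+2+\sqrt2<5$, the second estimate follows.

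The matrix Bernstein inequality \cite[Thm.~1.6]{Tropp} states that independent centered $N\times N$ matrices $X_m$ with $\|X_m\|\le R$ satisfy
\[
\mathbb P\Big(\Big\|\sum_mX_m\Big\|\ge t\Big)\le2N\exp\Big(\frac{-t^2/2}{\varsigma^2+Rt/3}\Big),
\]
where $\varsigma^2$ bounds the norms of $\sum_m\Ex X_m^*X_m$ and $\sum_m\Ex X_mX_m^*$. The last claim follows with $R=2\delta^2$ and $\varsigma=\delta$.
\end{proof}

\subsection{General convergence theorem}

The difficulty with an unbounded operator is that symmetrization multiplies sampling errors by the largest eigenvalues of $\Lo_N$, even when the observable is smooth. We cancel the leading such term by perturbing the test vector, in the spirit of correctors in homogenization \cite{CioMur}.

\begin{theorem}[Joint convergence of Hermitian DMD]\label{thm:main}
Let $\Lo$ be self-adjoint, use random quadrature, and suppose that Assumption~\ref{ass:general} holds with
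\[
\varepsilon:=(1+a+b)\sqrt{\frac{\vartheta}{M}}+a^2\|\Lo_N\|\frac{\vartheta}{M}\le1.
\]
The event $\mathcal G=\{\|\Gv-\Iv\|\le1/2\}$ has probability at least $1-2Ne^{-M/(16\vartheta)}$. For all $g\in\Hs$ and $z\in\C\setminus\R$,
\begin{equation}\label{eq:mainbound}
\Ex\big[\mathbf 1_{\mathcal G}\,|s_{N,M}(z)-s_N(z)|\big]\le21\,\varepsilon\,\frac{1+|z|}{|\im z|^2}\,\|g\|^2.
\end{equation}
Let $N\to\infty$ with $M=M(N)$ chosen so that
\begin{equation}\label{eq:condition}
\varepsilon\to0\qquad\text{and}\qquad M\ge32\,\vartheta\log N.
\end{equation}
Then $\mu_{g,N,M}\to\mu_g$ weakly in probability if and only if $\mu_{g,N}\to\mu_g$ weakly. In particular, the joint limit holds under the hypotheses of \cite[Thm.~4.5 or Thm.~4.6]{BC}.
\end{theorem}

\begin{proof}
The probability of $\mathcal G$ is bounded by Lemma~\ref{lem:moments}. On $\mathcal G$, taking the imaginary part of $\vv^*(\Hv-z\Gv)\vv$ shows that
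\begin{equation}\label{eq:resbound}
\|(\Hv-z\Gv)^{-1}\|\le2/|\im z|.
\end{equation}

Let $\mathcal T=(a^2\Lo_N^2+b^2)^{1/2}$. By Assumption~\ref{ass:general}, $\Lo\mathcal T^{-1}$ is admissible. So are its compositions with contractions of $V_N$, in particular
\[
\mathcal X=\Lo\mathcal T^{-1}(a\Lo_N\mathcal T^{-1}),\qquad \mathcal R=\Lo\mathcal T^{-1}(b\mathcal T^{-1}).
\]
We have $\Lo=a\mathcal X\Lo_N+b\mathcal R$ on $V_N$. Let $\Zv=a\Err(\mathcal X)$, and let $\Sv$ be the Hermitian part of $b\Err(\mathcal R)$. Then
\begin{equation}\label{eq:H}
\Hv=\Dv+\tfrac12(\Zv\Dv+\Dv\Zv^*)+\Sv.
\end{equation}
The large term is $\Dv\Zv^*$. Multiplication by $\Jv=\Iv-\frac12\Zv^*$ cancels it:
\begin{equation}\label{eq:corrector}
\Hv\Jv=\Dv+\tfrac12\Zv\Dv-\tfrac14\Zv\Dv\Zv^*-\tfrac14\Dv(\Zv^*)^2+\Sv\Jv.
\end{equation}

Normalize $\|g\|=1$, and put $\uv=(\Dv-z)^{-1}\gv$ and $\kappa=(1+|z|)/|\im z|\ge1$. Then $|\uv|\le\kappa$, $|z\uv|\le\kappa$ and $|\Dv\uv|\le2\kappa$. The vector $\cv$ is an average of independent copies of $\pv\,g(x)/\sqrt{\rho(x)}$, which has mean $\gv$. Hence
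\begin{equation}\label{eq:c}
\Ex|\cv-\gv|^2\le\delta^2,\qquad (\Ex|\cv|^2)^{1/2}\le2.
\end{equation}
By \eqref{eq:corrector}, the residual $\rv=\cv-(\Hv-z\Gv)\Jv\uv$ equals
\[
\begin{aligned}
\rv={}&(\cv-\gv)-\tfrac12\Zv\Dv\uv+\tfrac14\big(\Zv\Dv\Zv^*+\Dv(\Zv^*)^2\big)\uv\\
&-\Sv\Jv\uv+z\big(\Ev-\tfrac12\Zv^*-\tfrac12\Ev\Zv^*\big)\uv.
\end{aligned}
\]
By \eqref{eq:moments} and \eqref{eq:c}, the root mean squares of these five terms are at most $\kappa$ times
\[
\delta,\qquad a\delta,\qquad \tfrac52a^2\|\Lo_N\|\delta^2,\qquad b\delta+\tfrac52ab\delta^2,\qquad \delta+\tfrac12a\delta+\tfrac52a\delta^2,
\]
respectively. Since $a\delta\le1$, we obtain $(\Ex|\rv|^2)^{1/2}\le5\kappa\varepsilon$. On $\mathcal G$,
\[
s_{N,M}(z)-s_N(z)=\cv^*(\Hv-z\Gv)^{-1}\rv-\tfrac12\cv^*\Zv^*\uv+(\cv-\gv)^*\uv.
\]
Using \eqref{eq:resbound}, $|\uv|\le1/|\im z|$ and the Cauchy--Schwarz inequality, we bound the left side of \eqref{eq:mainbound} by $(20\kappa\varepsilon+a\delta+\delta)/|\im z|$. This proves \eqref{eq:mainbound}.

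Under \eqref{eq:condition}, $\mathbb P(\mathcal G)\ge1-2/N$, so $s_{N,M}(z)-s_N(z)\to0$ in probability. Moreover,
\[
\Gv^{-1}\cv-\gv=\Gv^{-1}(\cv-\gv-\Ev\gv)=o_P(1),
\]
so $\mu_{g,N,M}(\R)=|\gv|^2+o_P(1)\le\|g\|^2+o_P(1)$. Both directions of the equivalence now follow from Lemma~\ref{lem:weak}.
\end{proof}

\begin{remark}
The theorem also holds for the stochastic Koopman operator of a Markov chain that is reversible with respect to a probability measure $\omega$. Take independent stationary pairs $(x^{(m)},y^{(m)})$ and use $\psi_j(y^{(m)})$ in place of $[\Lo\psi_j](x^{(m)})$. With $\rho=1$ and $\qv_j=\overline{\phi_j(y)}$, the proof of Lemma~\ref{lem:moments} applies to $\Av-\Dv$. The proof above then applies with $a=0$ and $b=1$.
\end{remark}

\subsection{The sharp threshold for elliptic problems}\label{sec:threshold}

The term $\Zv\Dv\Zv^*$ in \eqref{eq:corrector} does not have mean zero. We now show that it is a true obstruction. The next assumption collects a Weyl bound, discrete elliptic regularity, and inverse inequalities.

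\begin{assumption}\label{ass:elliptic}
The measure $\omega$ is a probability measure, $\rho=1$, and $\Lo\ge I$ has compact resolvent. There are $\alpha>0$ and $C_0\ge1$ such that the $j$th eigenvalue of $\Lo$ is at least $j^\alpha/C_0$ and, for all $N$ and $v\in V_N$,
\begin{gather*}
\|\Lo_N\|\le C_0N^\alpha,\qquad \|\Lo v\|\le C_0\|\Lo_Nv\|,\\
\|v\|_\infty^2\le C_0N\|v\|^2,\qquad \|\Lo v\|_\infty^2\le C_0N\|\Lo v\|^2.
\end{gather*}
\end{assumption}

Assumption~\ref{ass:general} then holds with $a=C_0$, $b=1$ and $\vartheta=C_0N$. Define
\[
\tau=\frac{N^{1+\alpha}}{M},\qquad U_{N,M}(x)=\frac1{4M}\sum_{j=1}^N\frac{|[\Lo\phi_j](x)|^2}{\lambda_j}.
\]
Below, $C$ denotes constants depending only on $C_0$ and $\alpha$. The map $C_0^{-1}\Lo\Lo_N^{-1}$ is admissible, so $\sum_j|\Lo\phi_j/\lambda_j|^2\le CN$ almost everywhere. Also, $\|\Lo\phi_j\|\ge\lambda_j\ge j^\alpha/C_0$ by the min-max principle. Therefore
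\begin{equation}\label{eq:Ubounds}
0\le U_{N,M}\le C\tau,\qquad \int_\Omega U_{N,M}\dd\omega\ge\tau/C.
\end{equation}
Let $\Uv_{jk}=\langle U_{N,M}\phi_k,\phi_j\rangle$. The next lemma allows us to replace $\Hv$ by the deterministic matrix $\Dv-\Uv$ in a weak form of the resolvent equation.

\begin{lemma}\label{lem:effective}
Suppose that Assumption~\ref{ass:elliptic} holds, $\eta:=N\log N/M\to0$, and $\inf_N\tau>0$. Let $\sigma=\sigma_N>0$ be such that $\sigma/\tau$ is bounded above and away from zero. Fix $g\in\Hs$ and $z\in\C\setminus\R$, and on $\mathcal G$ put $\vv=(\Hv/\sigma-z\Gv)^{-1}\cv$. Let $u_N\in V_N$, with coordinates $\uv$, be a deterministic sequence that is relatively compact in $\Hs$ and has $\sup_N\|\Lo_Nu_N\|<\infty$. Then $|\vv|=O_P(1)$ and
\begin{equation}\label{eq:effective}
\uv^*\big((\Dv-\Uv)/\sigma-z\big)\vv=\uv^*\gv+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
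The idea is that $\vv$ concentrates on $o(N)$ coordinates, on which the fluctuations of $\Zv\Dv\Zv^*\uv$ are negligible. In this proof, take $\Zv=C_0\Err(C_0^{-1}\Lo\Lo_N^{-1})$. Then $\Av=\Dv+\Zv\Dv$, so \eqref{eq:H} and \eqref{eq:corrector} hold with $\Sv=0$. Lemma~\ref{lem:moments} gives $\|\Ev\|+\|\Zv\|=O_P(\sqrt\eta)$, and hence $\mathbb P(\mathcal G)\to1$. By \eqref{eq:c}, $|\cv-\gv|=o_P(1)$. The bound \eqref{eq:resbound} also holds for $\Hv/\sigma$, so $|\vv|=O_P(1)$.

\textit{Step 1: localization of $\vv$.} We have $\vv^*\Hv\vv=\sigma(\vv^*\cv+z\vv^*\Gv\vv)=O_P(\tau)$. On the other hand,
\[
\vv^*\Hv\vv=|\Dv^{1/2}\vv|^2+\re(\vv^*\Zv\Dv\vv)\ge\tfrac12|\Dv^{1/2}\vv|^2-\tfrac12|\Dv^{1/2}\Zv^*\vv|^2.
\]
Since $N^\alpha\eta=\tau\log N$, it follows that
\begin{equation}\label{eq:energy}
|\Dv^{1/2}\vv|^2=O_P(N^\alpha\eta),\qquad |\Dv\vv|=O_P(N^\alpha\sqrt\eta).
\end{equation}
Let $\Pi$ project onto the coordinates $j$ with $\lambda_j\le\sqrt\eta\,N^\alpha$. The lower bound on $\lambda_j$ gives $\rank\Pi=o(N)$, and \eqref{eq:energy} gives $|(\Iv-\Pi)\vv|^2=O_P(\sqrt\eta)$.

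\textit{Step 2: the quadratic term.} Put $\yv=\frac14\Zv\Dv\Zv^*\uv-\Uv\uv$. By \eqref{eq:moments} and \eqref{eq:Ubounds}, $|\yv|=O_P(\tau)$. We claim that $|\Pi\yv|=o_P(\tau)$.

The matrix $\Zv$ is the average of independent copies $\xi_m$ of $\pv\qv^*-\Iv$, where now $\pv_j=\overline{\phi_j(x)}$ and $\qv_j=\overline{\Lo\phi_j(x)}/\lambda_j$. These vectors satisfy
\[
|\pv|^2+|\qv|^2\le CN,\quad \Ex\qv\qv^*\preceq C\Iv,\quad \qv^*\Dv\qv=4MU_{N,M}(x),\quad \pv^*\uv=u_N(x).
\]
Expand $\Zv\Dv\Zv^*\uv$ as in \eqref{eq:split}. Since $\Ex[\xi_1\Dv\xi_1^*]=4M\Uv-\Dv$, the first term is $4\Uv\uv+O(1/M)$. The second has root mean square $O(N^\alpha(N/M)^{3/2})=o(\tau)$. After applying $\Pi$, the third has mean square at most $2M^{-2}\Ex|\Pi\xi_1\Dv\xi_2^*\uv|^2$.

To estimate this quantity, let $\Qv=\Dv\,\Ex[|\Pi\pv|^2\qv\qv^*]\,\Dv$. As $\Ex|\Pi\pv|^2=\rank\Pi$,
\[
\|\Qv\|\le CN^{1+2\alpha},\qquad \tr\Qv\le CN^{1+2\alpha}\rank\Pi=o(N^{2+2\alpha}).
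\]
Removing the centering from $\xi_1$ and then from $\xi_2$ can only increase the second moment. Thus, for every $R>0$,
\[
\begin{aligned}
\Ex|\Pi\xi_1\Dv\xi_2^*\uv|^2&\le\Ex\big[|u_N(x)|^2\,\qv^*\Qv\qv\big]\\
&\le CR^2\tr\Qv+CN^{2+2\alpha}\int_{\{|u_N|>R\}}|u_N|^2\dd\omega.
\end{aligned}
\]
By relative compactness, the last integral tends to zero as $R\to\infty$, uniformly in $N$. The left side is therefore $o(N^{2+2\alpha})=o(M^2\tau^2)$, which proves the claim. Together with Step~1, this yields
\[
|\yv^*\vv|\le|\Pi\yv|\,|\vv|+|\yv|\,|(\Iv-\Pi)\vv|=o_P(\tau).
\]

\textit{Step 3: testing the equation.} Multiply $(\Hv/\sigma-z\Gv)\vv=\cv$ by $(\Jv\uv)^*$. Since $\|\Jv-\Iv\|$ and $\|\Gv-\Iv\|$ are $o_P(1)$,
\[
\sigma^{-1}(\Hv\Jv\uv)^*\vv-z\uv^*\vv=\uv^*\gv+o_P(1).
\]
By \eqref{eq:corrector},
\[
(\Hv\Jv\uv)^*\vv=\uv^*(\Dv-\Uv)\vv+\tfrac12(\Zv\Dv\uv)^*\vv-\yv^*\vv-\tfrac14\big((\Zv^*)^2\uv\big)^*\Dv\vv.
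\]
The second term on the right is $o_P(1)$ because $|\Dv\uv|$ is bounded. The third is $o_P(\tau)$ by Step~2. By \eqref{eq:moments} and \eqref{eq:energy}, the fourth is $O_P(N/M)\,O_P(N^\alpha\sqrt\eta)=o_P(\tau)$. This proves \eqref{eq:effective}.
\end{proof}

\begin{theorem}[Sharp sampling threshold]\label{thm:sharp}
Use random quadrature and suppose that Assumption~\ref{ass:elliptic} holds. Let $N\to\infty$ with $M/(N\log N)\to\infty$.
\begin{enumerate}
\item[(i)] If $U_{N,M}\to U$ weak-$*$ in $L^\infty(\Omega,\omega)$, then, for every $g\in\Hs$, the measures $\mu_{g,N,M}$ converge weakly in probability to the spectral measure of $\Lo-U$ with respect to $g$.
\item[(ii)] We have $\mu_{g,N,M}\to\mu_g$ weakly in probability for every $g\in\Hs$ if and only if $M/N^{1+\alpha}\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:Ubounds}, $\tau$ and $\|U_{N,M}\|_\infty$ are bounded. Fix $z\in\C\setminus\R$, and define $u_N\in V_N$ by $(\Dv-\Uv-\bar z)\uv=\gv$. Then $\|u_N\|\le\|g\|/|\im z|$. Hence $\|\Lo_Nu_N\|$ is bounded, and so is $\|\Lo u_N\|$. Since $\Lo$ has compact resolvent, $(u_N)$ is relatively compact.

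If a subsequence converges to $u$, then $u$ lies in the domain of $\Lo$. Along this subsequence, $\Lo u_N\to\Lo u$ and $U_{N,M}u_N\to Uu$ weakly. Testing the equation for $u_N$ against the dense space $V_\infty$ gives $(\Lo-U-\bar z)u=g$. The whole sequence therefore converges to this $u$, and
\begin{equation}\label{eq:galerkin}
\uv^*\gv=\langle g,u_N\rangle\to\langle(\Lo-U-z)^{-1}g,g\rangle.
\end{equation}
The same argument with no potential shows that $\mu_{g,N}\to\mu_g$.

It suffices to treat subsequences along which $\tau$ converges. If $\tau\to0$, then $U=0$, condition \eqref{eq:condition} holds for large $N$, and Theorem~\ref{thm:main} applies. Otherwise, Lemma~\ref{lem:effective} with $\sigma=1$ gives $\gv^*\vv=\uv^*\gv+o_P(1)$. Hence
\[
s_{N,M}(z)=\cv^*\vv=\uv^*\gv+o_P(1).
\]
As $\mu_{g,N,M}(\R)\le\|g\|_M^2=\|g\|^2+o_P(1)$, the result follows from \eqref{eq:galerkin} and Lemma~\ref{lem:weak}.

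(ii) Sufficiency is the case $U=0$ of (i). Suppose that $\tau\not\to0$. By \eqref{eq:Ubounds}, there is a subsequence along which $\tau\to\tau_*\in(0,\infty]$ and $U_{N,M}/\tau\to U_*$ weak-$*$, with $U_*\ge0$ and $U_*\ne0$. Choose $g\in V_\infty$ with $\int U_*|g|^2\dd\omega>0$.

If $\tau_*<\infty$, then by (i) the limit is the spectral measure of $\Lo-\tau_*U_*$. Its first moment differs from that of $\mu_g$.

If $\tau_*=\infty$, suppose for a contradiction that $\mu_{g,N,M}\to\mu_g$. Apply Lemma~\ref{lem:effective} with $\sigma=\tau$, $z=i$ and $u_N=g$, for $N$ large enough that $g\in V_N$. Here $\cv=\Gv\gv$, so $\vv=(\Kv/\tau-i)^{-1}\gv$. By the spectral theorem,
\[
(\vv-i\gv)^*\Gv(\vv-i\gv)=\int_\R\frac{\lambda^2}{\lambda^2+\tau^2}\dd\mu_{g,N,M}(\lambda).
\]
For any fixed $R$, the integrand is eventually at most $\lambda^2/(\lambda^2+R^2)$. Weak convergence, followed by $R\to\infty$, shows that $\vv=i\gv+o_P(1)$. Substituting this in \eqref{eq:effective} gives $\gv^*(\Dv-\Uv)\gv/\tau\to0$. But this quantity tends to $-\int U_*|g|^2\dd\omega\ne0$.
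\end{proof}

The standing condition $M\gg N\log N$ keeps $\Gv$ close to the identity. It is automatic in the sufficiency part of (ii). The necessity part makes no claim about smaller samples, for which $\Gv$ may be singular.

\subsection{Convergence without a sampling condition}

We return to arbitrary quadrature rules and consider the triangular method \eqref{eq:tri}. Neither Assumption~\ref{ass:general} nor Assumption~\ref{ass:elliptic} is needed. We require only that
\begin{equation}\label{eq:quad}
\lim_{M\to\infty}\langle f,h\rangle_M=\langle f,h\rangle\qquad\text{for all }f,h\in\{g\}\cup\{\psi_j,\Lo\psi_j:j\ge1\}.
\end{equation}
Compared with \cite{BC}, this adds the products among $g$ and the $\Lo\psi_j$, although the algorithm never computes them. No rate and no uniformity in $j$ are assumed. Condition \eqref{eq:quad} holds almost surely for random quadrature with a fixed density. It also holds almost surely for equal weights along a stationary ergodic sequence with law $\omega$.

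Recall that $V_\infty$ is a \textit{core} if it is dense in the domain of $\Lo$ for the graph norm. This is automatic for bounded $\Lo$, and it is implied by \cite[Assumption~4.3]{BC}. If $\|\cdot\|_M$ is a norm on $V_k$, then $e_1,\ldots,e_k$ form a basis of $V_k$ that is independent of $N\ge k$. In that case, let $\Delta_{k,M}$ be the Frobenius norm of the leading $k\times k$ block of $\Bv-\Bv^*$.

\begin{theorem}[Convergence of triangular Hermitian DMD]\label{thm:tri}
Let $\Lo$ be self-adjoint.
\begin{enumerate}
\item[(i)] Suppose that $\|\cdot\|_M$ is a norm on $V_k$. Let $g\in\Hs$, $z\in\C\setminus\R$, $u\in V_k$ and $r=g-(\Lo-z)u$. Then
\[
\begin{aligned}
\sup_{N\ge k}|t_{N,M}(z)-s(z)|\le{}&\frac{\|g\|\|r\|+\|g\|_M\big(\|r\|_M+\Delta_{k,M}\|u\|_M\big)}{|\im z|}\\
&+|\langle u,g\rangle_M-\langle u,g\rangle|.
\end{aligned}
\]
\item[(ii)] If $V_\infty$ is a core and \eqref{eq:quad} holds, then, for every bounded continuous $f$,
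\[
\lim_{\min(N,M)\to\infty}\int_\R f\dd\nu_{g,N,M}=\int_\R f\dd\mu_g.
\]
\item[(iii)] If $V_\infty$ is not a core, then another self-adjoint operator produces the same data \eqref{eq:data} for all $N$ and $M$, and has a different spectral measure for some $g$. No method based on these data can converge for both operators.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\uv$ be the coordinates of $u$ in the functions $e_j$. Only the first $k$ can be nonzero. The $j$th entry of $\dv-(\Bv-z)\uv$ is $\langle r,e_j\rangle_M$, so this vector has norm at most $\|r\|_M$ by Bessel's inequality.

The matrix $\Tv-\Bv$ is upper triangular, so its first $k$ columns vanish outside the leading $k\times k$ block. Its entries equal those of $\Bv^*-\Bv$ above the diagonal, and half of them on the diagonal. Hence $|(\Tv-\Bv)\uv|\le\Delta_{k,M}\|u\|_M$, whatever the value of $N$. Since $\Tv$ is Hermitian,
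\[
|(\Tv-z)^{-1}\dv-\uv|\le\frac{\|r\|_M+\Delta_{k,M}\|u\|_M}{|\im z|}.
\]
Now use $|\dv|\le\|g\|_M$, $\dv^*\uv=\langle u,g\rangle_M$, and $|s(z)-\langle u,g\rangle|\le\|g\|\|r\|/|\im z|$.

(ii) Fix $z$ and $\epsilon>0$. As $V_\infty$ is a core, there are $k$ and $u\in V_k$ with $\|r\|\le\epsilon$. Let $\Gv_k$ and $\Av_k$ be the data matrices of $\psi_1,\ldots,\psi_k$. By \eqref{eq:quad}, $\Gv_k$ has a positive definite limit and $\Av_k$ has a Hermitian limit. Thus $\|\cdot\|_M$ is a norm on $V_k$ for large $M$, and
\[
\Delta_{k,M}=\big\|\Gv_k^{-1/2}(\Av_k-\Av_k^*)\Gv_k^{-1/2}\big\|_{\mathrm F}\to0.
\]
By (i) and \eqref{eq:quad},
\[
\limsup_{M\to\infty}\,\sup_{N\ge k}|t_{N,M}(z)-s(z)|\le\frac{2\epsilon\|g\|}{|\im z|}.
\]
Since $\epsilon$ is arbitrary and $\nu_{g,N,M}(\R)\le\|g\|_M^2\to\|g\|^2$, Lemma~\ref{lem:weak} applies along every sequence with $\min(N,M)\to\infty$.

(iii) The closure of $\Lo|_{V_\infty}$ is densely defined and symmetric. It is not self-adjoint, but it has the self-adjoint extension $\Lo$. Its deficiency indices are therefore equal and nonzero, so it has a second self-adjoint extension $\Lo'$ \cite[Sec.~X.1]{RS}. The two operators agree on the dictionary and have different resolvents. By polarization, their spectral measures differ for some $g$.
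\end{proof}

\section{Examples}\label{sec:examples}

The two examples below show how Hermitian DMD fails when either condition in \eqref{eq:condition} is violated.

\subsection{Elliptic operators on a torus}\label{sec:torus}

Let $\Omega=(\R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure, and let
\[
\Lo u=-\nabla\cdot(\Sigma\nabla u)+\beta u.
\]
Here $\Sigma$ is a Lipschitz, real symmetric, uniformly positive definite matrix field, and $\beta\ge1$ is bounded. The lower bound on $\beta$ is harmless, because adding a constant to $\Lo$ translates all the spectral measures. As dictionary, take the Fourier modes $e^{ik\cdot x}$ in order of increasing $|k|$. The frequencies in $V_N$ fill a ball of radius comparable to $n=N^{1/d}$.

We check Assumption~\ref{ass:elliptic} with $\alpha=2/d$. The bounds on the eigenvalues and on $\|\Lo_N\|$ follow by comparing the quadratic form with that of $1-\Delta$. Elliptic regularity gives $\|u\|_{H^2}\asymp\|\Lo u\|$. Every $v\in V_N$ satisfies $\|v\|_\infty^2\le N\|v\|^2$, and its derivatives lie in $V_N$. Hence $\|\Lo v\|_\infty^2\lesssim N\|v\|_{H^2}^2\lesssim N\|\Lo v\|^2$. Finally, $v$ is the projection of $y=\Lo^{-1}\Lo_Nv$ onto $V_N$ in the energy inner product, so
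\[
\|v-\mathcal P_Ny\|_{H^1}\lesssim\|y-\mathcal P_Ny\|_{H^1}\lesssim n^{-1}\|y\|_{H^2}.
\]
It follows that $\|v\|_{H^2}\lesssim n\|v-\mathcal P_Ny\|_{H^1}+\|y\|_{H^2}\lesssim\|\Lo_Nv\|$, as required. Theorem~\ref{thm:sharp} therefore places the threshold at $M\asymp N^{1+2/d}$.

For $\Lo=1-\mathrm d^2/\mathrm dx^2$ on the circle, the potential is the constant
\[
U_{N,M}=\frac{\tr\Lo_N}{4M}\sim\frac{N^3}{48M}.
\]
If $N^3/M\to\gamma<\infty$, the computed measures converge to $\mu_g$ \textit{translated to the left by $\gamma/48$}. This error is caused entirely by the averaging, because $V_N$ is invariant and the EDMD matrix $\Gv^{-1}\Av=\Dv$ is exact.

In the same example, $\Gv(\Kv-\Dv)=\frac12(\Dv\Gv-\Gv\Dv)$. The column of this matrix that corresponds to the constant function has mean square $(4M)^{-1}\sum_kk^4\sim N^5/(320M)$. Thus the spectral measures converge throughout the range $N^3\ll M\ll N^5$, although this mean-square error diverges there. Since the trigonometric polynomials form a core, the triangular method converges almost surely for any growth of $N$ and $M$.

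\subsection{A reflection}

The second condition in \eqref{eq:condition} is needed even for the Koopman operator of a deterministic map. Let $\Omega=[-1,1]$ with normalized Lebesgue measure, and use random quadrature with $\rho=1$. Let $\Lo=\K$ be the Koopman operator of $F(x)=-x$, and take $g=1$. Then $\mu_g=\delta_1$, and \eqref{eq:iterated} holds for every dictionary because $\K$ is bounded.

\begin{proposition}\label{prop:log}
There are a dictionary and sequences $N_k\to\infty$, $M_k$ and $\vartheta_k$ with the following properties. Assumption~\ref{ass:general} holds for $N=N_k$ with $(a,b,\vartheta)=(0,1,\vartheta_k)$, and $M_k\ge\frac13\vartheta_k\log N_k$, so that $\varepsilon\to0$. The matrix $\Gv$ is invertible with probability tending to one, but $s_{N_k,M_k}(i)\to0$ in probability. In other words, all of the computed spectral mass escapes to infinity.
\end{proposition}

\begin{proof}
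Let $\mathcal S$ be the space of bounded functions that have mean zero and vanish near $0$. It is dense in the orthogonal complement of the constants. We take $\psi_1=1$ and choose the other dictionary functions from $\mathcal S$, in stages.

At stage $k$, first append the $k$th member of a fixed dense sequence in $\mathcal S$, unless it is already in the span. Call the resulting span $V'$. Choose $0<t\le1/(2k)$ such that all functions in $V'\cap\mathcal S$ vanish on $[-2t,2t]$. Divide $I=[t,2t)$ into $n$ intervals $I_1,\ldots,I_n$, each of measure $p=\omega(I)/n$, and append
\[
v_j=h_j+\epsilon f_j,\qquad h_j=e^{2\pi inx/t}\mathbf 1_{I_j},\qquad f_j=e^{2\pi ijx/t}\mathbf 1_I,\qquad 1\le j\le n.
\]
Set $N=\dim V'+n$, $\vartheta=2/p$ and $M=\lceil\frac34p^{-1}\log n\rceil$. We will choose $n$ large and then $\epsilon>0$ small. The $h_j$ have disjoint supports, have squared norm $p$, and are orthogonal to $V'$. So, for large $n$ and small $\epsilon$, the enlarged dictionary is linearly independent, Assumption~\ref{ass:general} holds, and $M\ge\frac13\vartheta\log N$.

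The following events do not involve $\epsilon$, and their probabilities tend to one as $n\to\infty$.
\begin{enumerate}
\item[(a)] For some $j$, the interval $I_j$ contains no node and $\langle1,\K h_j\rangle_M\ne0$.
\item[(b)] There are at least $n$ distinct nodes in $I$, and no nonzero element of $V'$ vanishes at all nodes outside $I$.
\item[(c)] $\|\mathbf 1_I\|_M\le k^{-1/2}$, and $|\langle v,1\rangle_M|\le k^{-1/2}\|v\|_M$ for all $v\in V'\cap\mathcal S$.
\end{enumerate}
For (b) and (c), this follows from the law of large numbers, since $V'$ and $I$ are fixed. For (a), the expected number of empty intervals $I_j$ is $n(1-p)^M\sim n^{1/4}$. The events that they are empty are pairwise negatively correlated, so one occurs with probability tending to one, by Chebyshev's inequality. The probability that $I_j$ and $-I_j$ are both empty for some $j$ is at most $ne^{-2pM}\le n^{-1/2}$. If $-I_j$ contains a node, then $\langle1,\K h_j\rangle_M\ne0$ almost surely.

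Fix nodes satisfying (a)--(c), and let $\epsilon\to0$. The determinant of $\Gv$ is a polynomial in $\epsilon$. Its coefficient of $\epsilon^{2n}$ is the sampled Gram determinant of the basis of $V'$ together with $f_1,\ldots,f_n$. This is nonzero by (b) and the Vandermonde formula, so $\Gv$ is invertible for small $\epsilon$. We have $s_{N,M}(i)=\langle u,1\rangle_M$, where $u\in V_N$ solves
\[
\tfrac12\langle\K u,v\rangle_M+\tfrac12\langle u,\K v\rangle_M-i\langle u,v\rangle_M=\langle1,v\rangle_M,\qquad v\in V_N.
\]
Taking $v=u$ gives $\|u\|_M\le1$. Write $u=\ell+u_0+u_1$, where $\ell$ is constant, $u_0\in V'\cap\mathcal S$, and $u_1$ is supported in $I$. Then $u=\ell$ on $-I$.

Now take $v=v_j$, with $j$ as in (a). Since $|v_j|\le\epsilon$ at every node, the equation becomes
\[
\ell\,\big(\langle1,\K h_j\rangle_M+O(\epsilon)\big)=O(\epsilon),
\]
so $\ell\to0$. The function $u_0$ vanishes on $I$ and equals $u-\ell$ elsewhere, so $\|u_0\|_M\le1+|\ell|$. By (c),
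\[
|s_{N,M}(i)|\le|\langle u,\mathbf 1_I\rangle_M|+|\ell|+|\langle u_0,1\rangle_M|\le2k^{-1/2}+2|\ell|.
\]
Choose $n$ so large that (a)--(c) hold with probability greater than $1-1/k$. By Fatou's lemma, we can then choose a deterministic $\epsilon$ such that, with probability at least $1-1/k$, the matrix $\Gv$ is invertible and $|s_{N,M}(i)|\le3k^{-1/2}$. This completes stage $k$. The final assertion follows because $\im s_{N,M}(i)=\int(1+\lambda^2)^{-1}\dd\mu_{g,N,M}(\lambda)$.
\end{proof}

With the same dictionary and the same nodes, Theorem~\ref{thm:tri} gives $\nu_{g,N_k,M_k}\to\delta_1$ almost surely.

\begin{thebibliography}{99}

\bibitem{CMPSW} M. Colbrook, R. Moldenhauer, F. M. Philipp, M. Schaller, K. Worthmann, Koopman operators on function spaces: invariance, compactness, and self-adjointness, arXiv:2611.38208 (2026).

\bibitem{WKR} M. O. Williams, I. G. Kevrekidis, C. W. Rowley, A data-driven approximation of the Koopman operator: extending dynamic mode decomposition, J. Nonlinear Sci. 25 (2015) 1307--1346.

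\bibitem{Klus} S. Klus, F. N\"uske, S. Peitz, J.-H. Niemann, C. Clementi, C. Sch\"utte, Data-driven approximation of the Koopman generator: model reduction, system identification, and control, Physica D 406 (2020) 132416.

\bibitem{KM} M. Korda, I. Mezi\'c, On convergence of extended dynamic mode decomposition to the Koopman operator, J. Nonlinear Sci. 28 (2018) 687--710.

\bibitem{Baddoo} P. J. Baddoo, B. Herrmann, B. J. McKeon, J. N. Kutz, S. L. Brunton, Physics-informed dynamic mode decomposition, Proc. R. Soc. A 479 (2023) 20220576.

\bibitem{Drmac} Z. Drma\v{c}, Hermitian dynamic mode decomposition -- numerical analysis and software solution, ACM Trans. Math. Software 50 (2024).

\bibitem{BC} N. Boull\'e, M. J. Colbrook, On the convergence of Hermitian dynamic mode decomposition, Physica D 472 (2025) 134405. Statements are numbered as in arXiv:2401.03192.

\bibitem{ZZ} C. Zhang, E. Zuazua, A quantitative analysis of Koopman operator methods for system identification and predictions, C. R. M\'ecanique 351 (S1) (2023) 721--751.

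\bibitem{Nuske} F. N\"uske, S. Peitz, F. Philipp, M. Schaller, K. Worthmann, Finite-data error bounds for Koopman-based prediction and control, J. Nonlinear Sci. 33 (2023).

\bibitem{LLLK} L. Llamazares-Elias, S. Llamazares-Elias, J. Latz, S. Klus, Data-driven approximation of Koopman operators and generators: convergence rates and error bounds, arXiv:2405.00539 (2024).

\bibitem{Fassler} D. Fassler, R. Morris, J. Bramburger, S. Brugiapaglia, Finite-data error bounds for approximating the Koopman operator: sampling measures, super-polynomial convergence and regularization, arXiv:2609.31817 (2026).

\bibitem{Webber} R. J. Webber, E. H. Thiede, D. Dow, A. R. Dinner, J. Weare, Error bounds for dynamical spectral estimation, arXiv:2005.02248 (2020).

\bibitem{mpEDMD} M. J. Colbrook, The mpEDMD algorithm for data-driven computations of measure-preserving dynamical systems, SIAM J. Numer. Anal. 61 (2023) 1585--1608.

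\bibitem{SHJK} J. Slipantschuk, A. Herwig, O. Junge, P. Koltai, From correlations to spectral measures: sharp Wasserstein bounds on the circle, arXiv:2612.02649 (2026).

\bibitem{NM} M. P. Nightingale, V. Melik-Alaverdian, Optimization of ground- and excited-state wave functions and van der Waals clusters, Phys. Rev. Lett. 87 (2001) 043401.

\bibitem{TU} J. Toulouse, C. J. Umrigar, Optimization of quantum Monte Carlo wave functions by energy minimization, J. Chem. Phys. 126 (2007) 084102.

\bibitem{CM} A. Cohen, G. Migliorati, Optimal weighted least-squares methods, SMAI J. Comput. Math. 3 (2017) 181--203.

\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389--434.

\bibitem{CioMur} D. Cioranescu, F. Murat, A strange term coming from nowhere, in: Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, 1997, pp. 45--93.

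\bibitem{RS} M. Reed, B. Simon, Methods of Modern Mathematical Physics II: Fourier Analysis, Self-Adjointness, Academic Press, 1975.

\end{thebibliography}

\end{document}
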